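# Existence and convergence of space-time Chebyshev pseudo-spectral solutions for optimal control of Burgers' equation

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze Chebyshev–Gauss–Lobatto collocation, in time and space, of the optimality system for distributed control of the viscous Burgers' equation. The known convergence theorem for this method concerns a relaxed system and assumes that a subsequence of discrete time derivatives converges uniformly. We treat the unrelaxed square system. The initial state lies in the Chebyshev-weighted space $H^2_\omega$ and vanishes at the end points, and the target is Riemann integrable. We prove that every sequence of discrete solutions with bounded nodal values has a subsequence converging to a solution of the optimality system. We also prove that every strict local minimizer, degenerate or not, is a limit of discrete solutions. Near a nonsingular solution, the discrete solution is unique for large degrees and its error is bounded by approximation errors of the solution and the data. If moreover the control acts everywhere, the target is continuous and the solution is analytic on the closed square, convergence is exponential. The main tool is a maximal regularity estimate that is uniform in both polynomial degrees.

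## 1 Introduction

Mohammadizadeh, Tehrani and Noori Skandari [15] proposed an indirect Chebyshev pseudo-spectral (CPS) method for optimal control of Burgers' equation. It collocates the state and adjoint equations on one space-time grid. Their Theorem 3 shows that a relaxation of the algebraic system by inequalities is feasible. Their main result, Theorem 4, identifies limits of relaxed solutions. It assumes that, along a subsequence, the initial traces and the time derivatives converge uniformly to $C^2$ functions. This leaves open whether the algebraic equations have a solution, whether such a subsequence exists, and how large the error is.

Gottlieb [9] proved stability of Chebyshev collocation in space, with time left continuous. Maday and Quarteroni [14] analyzed pseudo-spectral methods for the stationary Burgers' equation. Kovács, Li and Lubich [11] obtained discrete maximal regularity for A-stable methods of fixed order, uniformly in the step size. Davies et al. [8] developed an adaptive combination of Radau collocation and finite elements and tested it on a Burgers control problem. The closest analysis is that of Lui and Nataj [13]. They proved exponential convergence of space-time Chebyshev collocation for the linear heat equation with an analytic solution, and they estimated condition numbers. We know of no degree-independent stability estimate for this discretization, and of no existence theorem or error bound for the collocated optimality system.

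We supply these results under assumption (A) of Section 2. Theorem 1 is a uniform maximal regularity estimate for the collocated heat operator. Theorem 2 shows that bounded nodal values are enough for compactness. Theorem 3 gives existence, local uniqueness and error bounds at nonsingular solutions. Theorem 4 gives existence and convergence at strict local minimizers, without a second-order condition. The horizon, the viscosity and the regularization parameter are arbitrary positive numbers, and the two degrees may tend to infinity independently.

Several ideas come from earlier work. The energy in Lemma 2, with its correction in the two leading Chebyshev coefficients, goes back to the study of the advection equation by Gottlieb and Turkel [10]; see also [17]. That energy degenerates at one end point, and we derive from it a resolvent bound in the full Chebyshev norm. The passage to the nonlinear problem follows Atkinson [2] and Brezzi, Rappaz and Raviart [5]. That an isolated minimum has nonzero index is a classical principle [1]; we prove the version that we need.

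Sections 2 and 3 state the problem and its optimality conditions, and Section 4 describes the method. Section 5 contains the analysis. Examples and conclusions follow in Sections 6 and 7.

## 2 Optimal control problem of Burgers' equation

Let $Q=(-1,1)^2$ and $\alpha,\nu>0$. We minimize
$$J[y,u]=\frac12\iint_Q (y-z)^2\,dx\,dt+\frac\alpha2\iint_Q u^2\,dx\,dt \tag{1}$$
over $u\in L^2(Q)$, subject to
$$y_t+yy_x-\nu y_{xx}=\chi u,\qquad y(t,\pm1)=0,\qquad y(-1,x)=y_0(x). \tag{2}$$
The problem on $[0,T]\times[a,b]$ in [15] takes this form after an affine change of variables and a rescaling of $y$ and $u$. The parameters become $2T\nu/(b-a)^2$ and $4\alpha/T^2$. Collocation commutes with these changes.

Put $\sigma(s)=\sqrt{1-s^2}$ and $\omega=1/\sigma$. The symbol $\|\cdot\|$ denotes the norm of $L^2_\omega$, with weight $\omega$ on $(-1,1)$ and weight $\omega(t)\omega(x)$ on $Q$. Throughout we assume:

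**(A)** $\chi=\chi(x)$ is the indicator of a subinterval of $[-1,1]$, possibly the whole interval. The target $z$ is bounded and Riemann integrable on $\bar Q$. The functions $y_0,y_0',y_0''$ belong to $L^2_\omega$, and $y_0(\pm1)=0$.

## 3 Optimality conditions

Let $H^{1,2}$ be the space of $v$ with $v,v_t,v_x,v_{xx}\in L^2(Q)$. We recall the standard theory; see, for example, [18]. Each $u\in L^2(Q)$ has a unique state $y(u)\in H^{1,2}$ and a unique adjoint state $p(u)\in H^{1,2}$, and both depend smoothly on $u$. The reduced cost $j(u)=J[y(u),u]$ has gradient $j'(u)=\alpha u+\chi p(u)$. Thus $u$ is stationary exactly when $u=-\chi p/\alpha$ and $W=(y,p)$ solves
$$\mathcal LW=F(W),\qquad W(t,\pm1)=0,\quad y(-1,\cdot)=y_0,\quad p(1,\cdot)=0, \tag{3}$$
where
$$\mathcal LW=(y_t-\nu y_{xx},\,-p_t-\nu p_{xx}),\qquad F(W)=(-yy_x-\chi p/\alpha,\;yp_x+y-z).$$
Solutions of (3) are understood in $(H^{1,2})^2$.

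**Definition 1.** A solution $W^*$ of (3) is *nonsingular* if the equation $\mathcal LV=F'(W^*)V$, with homogeneous side conditions, has only the solution $V=0$.

Positive definiteness of $j''(u^*)$ implies nonsingularity, as the proof of Theorem 4 shows.

**Definition 2.** The spaces $X$ and $Z$ are the completions of the polynomials vanishing at $x=\pm1$ in the norms
$$\|v\|_X=\|v_t\|+\|v_{xx}\|,\qquad \|v\|_Z=\|\sigma(t)v_t\|+\|\sigma(x)v_{xx}\|.$$
The space $E$ consists of the $v\in C(\bar Q)$ with $v_x\in L^2_\omega$, normed by $\|v\|_\infty+\|v_x\|$.

We use the same norm symbols for pairs. We have $X\subset H^{1,2}\subset E$. For the second inclusion, note that $v\in H^{1,2}$ is continuous with $v_x\in L^6(Q)$, and that the weight lies in $L^{3/2}(Q)$. Lemma 1 will show that convergence in $Z$ implies uniform convergence.

## 4 CPS method to approximate the optimal solution

Let $N,M\ge6$ and $h=(N,M)$. We write $h\to\infty$ for $\min(N,M)\to\infty$. Let $\mathbb P_n$ be the polynomials of degree at most $n$, let $\mathbb P_n^0$ be those vanishing at $\pm1$, and put $\mathbb P_h=\mathbb P_N\otimes\mathbb P_M$. The nodes are $t_i=-\cos(\pi i/N)$ and $x_k=-\cos(\pi k/M)$. The interpolation operators are $I_M$ in $x$ and $I_h$ on $\bar Q$. Define
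$$G^+=\{(t_i,x_k):1\le i\le N,\ 0<k<M\},\qquad G^-=\{(t_i,x_k):0\le i<N,\ 0<k<M\}.$$
The method seeks $W_h=(y_h,p_h)\in\mathbb P_h^2$ such that
$$(\mathcal LW_h-F(W_h))_1=0\ \text{ on }G^+,\qquad (\mathcal LW_h-F(W_h))_2=0\ \text{ on }G^-, \tag{4}$$
$$W_h(t,\pm1)=0,\qquad y_h(-1,\cdot)=I_My_0,\qquad p_h(1,\cdot)=0. \tag{5}$$
The discrete control is $u_h=-\chi p_h/\alpha$.

**Remark 1.** For $N=M$, this is the square form of system (20) in [15], with the signs of system (7) there. A differential equation is dropped wherever a side condition is imposed. Keeping all the equations would overdetermine the system; for instance, it would force $(I_My_0)''(\pm1)=0$.

We collect the standard facts that we use; see [4, 6] for (6)–(8). The polynomials $T_k,U_k$ are the Chebyshev polynomials, and $\hat g_k$ is the coefficient of $T_k$ in $g$. The quadrature weights are $\rho_i=\pi/N$, halved for $i=0,N$. They define an inner product $(\cdot,\cdot)_N$, and
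$$\sum_i\rho_ig(t_i)=\int g\,\omega+\pi\hat g_{2N}\quad(g\in\mathbb P_{2N+1}),\qquad \|v\|\le\|v\|_N\le\sqrt2\|v\|\quad(v\in\mathbb P_N). \tag{6}$$
The tensor-product nodal norm is $\|\cdot\|_h$, and $\|\cdot\|_{G^+}$ is its restriction to $G^+$. Thus $\|I_hf\|\le\|f\|_h\le\pi\|f\|_\infty$.

For $v,w\in H^1_\omega$ vanishing at $\pm1$, put $a(v,w)=\int v'(\bar w\omega)'$. Then
$$\begin{gathered}\operatorname{Re}a(v,v)\ge\tfrac14\|v'\|^2,\qquad |a(v,w)|\le C\|v'\|\|w'\|,\\ \|v/\sigma^2\|\le C\|v'\|,\qquad \|(I_Mv)'\|\le C\|v'\|.\end{gathered} \tag{7}$$
For $v\in\mathbb P_n$,
$$\|v'\|\le Cn^2\|v\|,\qquad\|\sigma v'\|\le n\|v\|. \tag{8}$$
Finally, if $v\in C^m(\bar Q)$ with $m\ge2$, then by [3] there are polynomials $v_n$ of degree at most $n$ with
$$\|v-v_n\|_{C^2}=o(n^{2-m}). \tag{9}$$
If $v$ vanishes at $x=\pm1$, and possibly on one of the sides $t=\pm1$, the same may be required of $v_n$, now of degree at most $n$ in each variable. To achieve this, subtract the linear interpolant in $x$ and then the trace.

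## 5 The convergence and error analysis

The notation $\lesssim$ hides constants independent of $N$ and $M$.

**Lemma 1.** *The space $Z$ is compactly embedded in $E$, and*
$$\|v_x\|\lesssim\|v\|_Z^{2/3}\|v\|^{1/3}. \tag{10}$$

*Proof.* It suffices to prove the estimates for polynomials. By (7) and the Cauchy–Schwarz inequality,
$$\tfrac14\|v_x\|^2\le\|\sigma(x)v_{xx}\|\,\|v/\sigma(x)\|\lesssim\|v\|_Z\|v\|^{1/2}\|v_x\|^{1/2}.$$
This gives (10). Since $\|v\|\lesssim\|v_x\|$, it also gives $\|v_x\|\lesssim\|v\|_Z$.

Put $e(t)=\int v_x^2\,dx$. Then $\int e\,dt\le\|v_x\|^2$ and
$$\int|e'|\,dt\le2\iint|v_t||v_{xx}|\le2\|\sigma(t)v_t\|\|\sigma(x)v_{xx}\|.$$
Hence $\sup e\lesssim\|v\|_Z^2$. Moreover,
$$\|v(t,\cdot)-v(s,\cdot)\|_{L^2}\le\Big|\int_s^t\omega\Big|^{1/2}\|v\|_Z.$$
Together with the inequality $\|f\|_\infty^2\le2\|f\|_{L^2}\|f'\|_{L^2}$ on $H^1_0$, these bounds make the unit ball of $Z$ bounded and equicontinuous on $\bar Q$. The Arzelà–Ascoli theorem and (10), applied to differences, finish the proof. ∎

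We next study differentiation in time. Let $\mathcal V_N$ be the space of complex $v\in\mathbb P_N$ with $v(-1)=0$, normed by $\|\cdot\|$. For $f\in\mathbb P_N$, let $f^\circ\in\mathcal V_N$ agree with $f$ at $t_1,\dots,t_N$. By (6), $\|f^\circ\|\le\sqrt2\|f\|$. Define $Bv=(v')^\circ$ on $\mathcal V_N$.

**Lemma 2.** *We have $\|\sigma v'\|\le3\|Bv\|$. For every $\varphi<\pi/2$ there is a constant $C_\varphi$, independent of $N$, such that*
$$\|(\lambda+B)^{-1}\|\le\frac{C_\varphi}{1+|\lambda|},\qquad|\arg\lambda|\le\varphi. \tag{11}$$

*Proof.* The polynomial $q=(1-t)U_{N-1}=-T_N+2T_{N-1}+\cdots$ vanishes at $t_1,\dots,t_N$. Comparing leading coefficients gives
$$v'=Bv+\tau q,\qquad\tau=\widehat{(Bv)}_N. \tag{12}$$
Since $|\tau|\le\sqrt{2/\pi}\,\|Bv\|$ and $\|\sigma q\|^2\le2\pi$, the first assertion follows.

*Step 1: an energy identity.* Write $a=\hat v_N$, $b=\hat v_{N-1}$ and $\ell(v)=b+2a$. As $\ell(q)=0$, we have $\ell(Bv)=\ell(v')=2Na$. Set
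$$\langle v,w\rangle_*=\sum_i\rho_i\,\mu(t_i)\,v(t_i)\overline{w(t_i)}+\kappa\,\ell(v)\overline{\ell(w)},$$
where $\mu=(1-t)(2+t)$ and $\kappa=\pi(2N-1)/(8N)$. By (6), $\|v\|_*\lesssim\|v\|$. We have
$$|v|^2=\tfrac12|a|^2T_{2N}+\operatorname{Re}(a\bar b)T_{2N-1}+\cdots,$$
$$\operatorname{Re}(v'\bar v)=N|a|^2T_{2N-1}+(2N-1)\operatorname{Re}(a\bar b)T_{2N-2}+\cdots.$$
So the coefficient of $T_{2N}$ in $\mu\operatorname{Re}(v'\bar v)$ is $-\frac N2|a|^2-\frac{2N-1}4\operatorname{Re}(a\bar b)$. Also $(\mu\omega)'=-\frac{1+t+t^2}{1+t}\,\omega$.

Apply (6) and integrate by parts, using $v(-1)=0$. The terms containing $\operatorname{Re}(a\bar b)$ cancel by the choice of $\kappa$, and we obtain
$$\operatorname{Re}\langle Bv,v\rangle_*=\frac12\int|v|^2\,\frac{1+t+t^2}{1+t}\,\omega+\frac{\pi(N-1)}2|a|^2\ge\frac12\|v\|^2. \tag{13}$$
Another application of (6) gives
$$\sum_i\rho_i(1-t_i)|v(t_i)|^2=\int(1-t)|v|^2\omega+\frac\pi2\Big(3|a|^2-\operatorname{Re}\big(a\,\overline{\ell(v)}\big)\Big).$$
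We have $|a||\ell(v)|\le|a|^2+|\ell(v)|^2/4$, $\kappa\ge\pi/8$ and $\mu\ge1-t$. Therefore
$$\int(1-t)|v|^2\omega+\pi|a|^2\le\|v\|_*^2. \tag{14}$$

*Step 2: the resolvent away from $t=1$.* Let $(\lambda+B)v=f$ with $|\arg\lambda|\le\varphi$. By (13),
$$\tfrac12\|v\|^2+\operatorname{Re}\lambda\,\|v\|_*^2\le\|f\|_*\|v\|_*.$$
Thus $\lambda+B$ is invertible, and $\|v\|+|\lambda|\|v\|_*\lesssim\|f\|$. By (14),
$$|\lambda|^2\int_{-1}^0|v|^2\omega\lesssim\|f\|^2,\qquad|\tau|=|\hat f_N-\lambda a|\lesssim\|f\|. \tag{15}$$

*Step 3: the resolvent near $t=1$.* Fix a smooth function $\zeta$ that equals $0$ for $t\le-1/2$ and $1$ for $t\ge0$. By (12),
$$(\zeta v)'+\lambda\zeta v=g:=\zeta f+\tau\zeta q+\zeta'v.$$
On $[-1/2,1]$ we have $|q|\le(1-t)/\sigma\le\sqrt3$. Hence $\|g\|\lesssim\|f\|$. Furthermore,
$$|\lambda\,\zeta v(t)|\le|\lambda|\int_{-1}^te^{-(t-s)\operatorname{Re}\lambda}|g(s)|\,ds\lesssim\mathcal Mg(t),$$
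where $\mathcal M$ is the Hardy–Littlewood maximal operator. This operator is bounded on $L^2(\mathbb R,|1-t|^{-1/2}dt)$ by [16], and that weight is comparable to $\omega$ on $[-1/2,1]$. So $|\lambda|\|\zeta v\|\lesssim\|f\|$. Together with (15), this proves (11). ∎

We will also use the theorem of Crouzeix and Palencia [7]. If $A$ is a matrix and $\Psi$ is a matrix-valued function holomorphic near the numerical range of $A$, then $\|\Psi(A)\|$ is at most $1+\sqrt2$ times the supremum of $\|\Psi\|$ over that range.

**Theorem 1.** *For $f\in\mathbb P_h$ and $g\in\mathbb P_M^0$, there is exactly one $v\in\mathbb P_h$ with*
$$v_t-\nu v_{xx}=f\ \text{ on }G^+,\qquad v(t,\pm1)=0,\qquad v(-1,\cdot)=g.$$
*With $C$ depending only on $\nu$, it satisfies*
$$\|v\|_Z\le C\big(\|f\|_{G^+}+M\|g'\|\big). \tag{16}$$
*If $g=0$, then also*
$$\|v_t\|_{G^+}+\|v_{xx}\|_{G^+}\le C\|f\|_{G^+}. \tag{17}$$

*Proof.* Give the complex space $\mathbb P^0_M$ the inner product $(\cdot,\cdot)_M$. Let $Aw\in\mathbb P_M^0$ equal $-\nu w''$ at the interior nodes. By (6), $(Aw,\tilde w)_M=\nu a(w,\tilde w)$. By (7), the numerical range of $A$ lies in a sector $|\arg\lambda|\le\varphi_0<\pi/2$ independent of $M$, and it does not contain $0$.

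The polynomial $\nu w''+Aw$ vanishes at the interior nodes, so it equals $(c_1+c_2x)U_{M-1}$. Here $c_2$ and $2c_1$ are the coefficients of $T_M$ and $T_{M-1}$ in $Aw$. As $\|\sigma U_{M-1}\|^2=\pi/2$, we get $\|\sigma w''\|\lesssim\|Aw\|$. With Lemma 2, this gives
$$\|\sigma(t)v_t\|\lesssim\|Bv\|,\qquad\|\sigma(x)v_{xx}\|\lesssim\|Av\|\qquad(v\in\mathcal V_N\otimes\mathbb P_M^0). \tag{18}$$
On this tensor product, the Hilbert norm, $\|\cdot\|$ and $\|\cdot\|_{G^+}$ are uniformly equivalent.

*The case $g=0$.* The equation reads $(A+B)v=\tilde f$, where $\tilde f\in\mathcal V_N\otimes\mathbb P_M^0$ equals $f$ on $G^+$. The operator $A+B$ is invertible, because $A$ and $B$ commute and their spectra lie in the open right half-plane. Apply the Crouzeix–Palencia theorem to $\Psi(\lambda)=\lambda(\lambda+B)^{-1}$. By (11),
$$\|A(A+B)^{-1}\|\le(1+\sqrt2)\,C_{\varphi_0}.$$
Hence $\|Av\|+\|Bv\|\lesssim\|f\|_{G^+}$. This is (17), and (18) gives (16).

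*The case $f=0$.* Let $\eta_n\in\mathbb P_n$ be the Lagrange polynomial of the node $-1$ in the Lobatto grid of degree $n$. By (6) and (8), $\|\eta_n\|\lesssim n^{-1/2}$ and $\|\eta_n'\|\lesssim n^{3/2}$. Put $d=(\eta_N')^\circ$. The solution is
$$v=\eta_Ng-V,\qquad V=(A+B)^{-1}(d\otimes g).$$
Fix $\varphi\in(\varphi_0,\pi/2)$, and let $\Gamma$ be the boundary of the sector $|\arg\lambda|\le\varphi$. We claim that $d_\lambda=(\lambda+B)^{-1}d$ satisfies
$$\|d_\lambda\|\lesssim|\lambda|^{-1/4}\qquad(\lambda\in\Gamma). \tag{19}$$
For $|\lambda|\ge N^2$, this follows from (11) and $\|d\|\lesssim N^{3/2}$. For $0<|\lambda|<N^2$, take $n=\lceil|\lambda|^{1/2}\rceil\le N$. Then
$$(\lambda+B)(d_\lambda-\eta_N+\eta_n)=(\eta_n'+\lambda\eta_n)^\circ.$$
So $\|d_\lambda\|\lesssim n^{-1/2}+(n^{3/2}+|\lambda|n^{-1/2})/(1+|\lambda|)$, which proves (19).

Next, $w_\lambda=A(\lambda-A)^{-1}g$ solves $(\lambda-A)w_\lambda=Ag$. Test this equation with $w_\lambda$. Since $\varphi>\varphi_0$, we get
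$$|\lambda|\|w_\lambda\|^2+\|w_\lambda'\|^2\lesssim|(Ag,w_\lambda)_M|.$$
By (7), the right side is at most $C\|g'\|\|w_\lambda'\|$. By (8), it is also at most $CM^2\|g'\|\|w_\lambda\|$. Therefore
$$\|w_\lambda\|\lesssim\min(|\lambda|^{-1/2},M^2|\lambda|^{-1})\,\|g'\|.$$
Cauchy's formula gives $AV=\frac1{2\pi i}\int_\Gamma d_\lambda\otimes w_\lambda\,d\lambda$, since for fixed $h$ the integrand is $O(|\lambda|^{-2})$ at infinity. Consequently,
$$\|AV\|\lesssim\|g'\|\int_0^\infty r^{-1/4}\min(r^{-1/2},M^2r^{-1})\,dr=8M\|g'\|.$$
Finally, $v-g\in\mathcal V_N\otimes\mathbb P^0_M$ and $B(v-g)=d\otimes g-BV=AV$. By (18) and (8),
$$\|v\|_Z\lesssim\|AV\|+\|\eta_N\|\|\sigma g''\|\lesssim M\|g'\|.$$
The general case follows by linearity. ∎

We now write (3) and (4)–(5) as fixed point equations. Let $\Pi_h$ be the orthogonal projection of $L^2_\omega(Q)$ onto $\mathbb P_h$. Denote by $S_hf$ the solution in Theorem 1 with data $(\Pi_hf,0)$, and by $R_hg$ the solution with data $(0,g)$. Let $Sf\in H^{1,2}$ solve $v_t-\nu v_{xx}=f$ with zero initial and boundary values.

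For pairs, $\mathcal S$ and $\mathcal S_h$ apply $S$ and $S_h$ to the first component, and their reflections under $t\mapsto-t$ to the second. For $W=(y,p)\in E^2$, define
$$F_h(W)=I_h\big(-y\,\Pi_hy_x-\chi p/\alpha,\;y\,\Pi_hp_x+y-z\big),$$
$$\mathcal K(W)=\big(y_0+S(\nu y_0''),0\big)+\mathcal SF(W),\qquad\mathcal K_h(W)=(R_hI_My_0,0)+\mathcal S_hF_h(W).$$

Let $g_n\in\mathbb P_n^0$ be such that $g_n''$ is the orthogonal projection of $y_0''$ onto $\mathbb P_{n-2}$. Put $\varepsilon_n=\|y_0''-g_n''\|$, so that $\varepsilon_n\to0$. The Chebyshev series of $y_0''-g_n''$ starts at index $n-1$, and $y_0'-g_n'$ has mean zero. Termwise integration therefore gives $\|y_0'-g_n'\|\lesssim\varepsilon_n/n$ for $n\ge3$. By (16) and (7),
$$\|R_h(I_My_0-g_n)\|_Z\lesssim\frac Mn\,\varepsilon_n\qquad(3\le n\le M). \tag{20}$$

**Lemma 3.**

(a) *The operator $S:L^2_\omega(Q)\to X$ is bounded. The polynomials vanishing at $x=\pm1$ and at $t=-1$ are dense in its range.*

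(b) *The maps $\mathcal K,\mathcal K_h:E^2\to Z^2$ are polynomials of degree two, whose constant, linear and quadratic parts are bounded uniformly in $h$. Their fixed points are the solutions of (3) and of (4)–(5), respectively.*

(c) *If $h\to\infty$ and $W_h\to W$, $V_h\to V$ in $E^2$, then $\mathcal K_h(W_h)\to\mathcal K(W)$ and $\mathcal K_h'(W_h)V_h\to\mathcal K'(W)V$ in $Z^2$.*

*Proof.* Let $\mathcal D$ be the set of functions $v_t-\nu v_{xx}$, where $v$ is a polynomial vanishing at $x=\pm1$ and at $t=-1$. For $f\in C_c^\infty(Q)$, the solution $Sf$ is smooth on $\bar Q$. So (9) shows that $\mathcal D$ is dense in $L^2_\omega(Q)$.

For $f\in\mathcal D$, we have $S_hf=Sf$ for large $h$. Letting $h\to\infty$ in (17) gives $\|Sf\|_X\lesssim\|f\|$, and (a) follows by density. By (16), the operators $S_h:L^2_\omega\to Z$ are uniformly bounded. Hence $S_hf\to Sf$ in $Z$ for every $f\in L^2_\omega$. Since $R_hg_M=g_M+S_h(\nu g_M'')$, estimate (20) gives $R_hI_My_0\to y_0+S(\nu y_0'')$ in $Z$.

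The bilinear maps $(y,f)\mapsto I_h(y\,\Pi_hf)$ have norm at most $2$ from $C(\bar Q)\times L^2_\omega$ to $L^2_\omega$. For fixed polynomials $y,f$, they return $yf$ when $h$ is large. By density, they converge pointwise to the product.

If $f$ is bounded and Riemann integrable and $v$ is a fixed polynomial, then for large $h$
$$\|I_hf-f\|\le\|f-v\|_h+\|f-v\|.$$
The right side tends to $2\|f-v\|$, because $\|f-v\|_h^2$ is a Riemann sum in the angular variables. Hence $I_hf\to f$ in $L^2_\omega$. This applies to $z$, $y$ and $\chi p$.

These observations prove (c) and the bounds in (b). The description of the fixed points follows from uniqueness for the continuous and the collocated heat equation, since $F_h(W)=I_hF(W)$ for $W\in\mathbb P_h^2$. ∎

By Lemma 1, $\mathcal K$ and its derivatives are compact as maps on $Z^2$. Each $\mathcal K_h$ has finite-dimensional range. We can now replace the convergence hypothesis of [15, Theorem 4] by a bound on the unknowns, and we allow the equations to be solved inexactly.

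**Theorem 2.** *Assume (A). Along a sequence $h\to\infty$, let $W_h\in\mathbb P_h^2$ satisfy (5). Suppose that the residuals $r_h$ of (4), extended by zero to the other nodes, satisfy $\|r_h\|_h\to0$. If the nodal values of $W_h$ are bounded independently of $h$, then a subsequence converges in $Z^2$, and hence uniformly on $\bar Q$, to a solution of (3).*

*Proof.* We have
$$W_h=\mathcal K_h(W_h)+\mathcal S_hI_hr_h, \tag{21}$$
and the last term tends to zero in $Z^2$. The nodal bound gives $\|W_h\|\lesssim1$ and $\|F_h(W_h)\|\lesssim1+\|\partial_xW_h\|$. By (16) and (10),
$$\|W_h\|_Z\lesssim1+\|W_h\|_Z^{2/3}.$$
So $W_h$ is bounded in $Z^2$. By Lemma 1, a subsequence converges in $E^2$ to some $W$. By (21) and Lemma 3(c), it converges in $Z^2$ to $\mathcal K(W)$. Thus $W=\mathcal K(W)$. ∎

Let $W^*=(y^*,p^*)$ solve (3), and let $\mathcal B_r$ be the closed ball of radius $r$ about $W^*$ in $Z^2$. Define
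$$e_h=\min_V\|W^*-(y_0,0)-V\|_X,\qquad\delta_h=\|z-I_hz\|+\|(I-I_h)((1-\chi)p^*)\|.$$
The minimum is over pairs $V=(v_1,v_2)$ in $\mathbb P_{\lfloor N/2\rfloor}\otimes\mathbb P^0_{\lfloor M/2\rfloor}$ with $v_1(-1,\cdot)=v_2(1,\cdot)=0$. Both quantities tend to zero, by Lemma 3 and its proof.

**Theorem 3.** *Assume (A), and let $W^*$ be a nonsingular solution of (3). There are $r,C,n_0>0$ such that, for $\min(N,M)\ge n_0$, system (4)–(5) has exactly one solution $W_h$ in $\mathcal B_r$. It satisfies*
$$\|W^*-W_h\|_Z+\|W^*-W_h\|_\infty\le C\big(e_h+\varepsilon_{\lfloor M/2\rfloor}+\delta_h\big), \tag{22}$$
*and the right side tends to zero as $h\to\infty$.*

*Proof.* Put $\mathcal G_h=I-\mathcal K_h$ on $Z^2$. We first show that there is a $C_0$ with
$$\|V\|_Z\le C_0\|\mathcal G_h'(W^*)V\|_Z\qquad\text{for all }V\in Z^2\text{ and all large }h.$$
Otherwise there are $h\to\infty$ and unit vectors $V_h$ with $V_h-\mathcal K_h'(W^*)V_h\to0$. A subsequence converges in $E^2$ by Lemma 1, and then in $Z^2$ by Lemma 3(c). The limit is a unit vector $V$ with $V=\mathcal K'(W^*)V$. This contradicts nonsingularity. Since $\mathcal K_h'(W^*)$ has finite rank, $\mathcal G_h'(W^*)$ is invertible, and its inverse has norm at most $C_0$.

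By Lemma 3(b), we can choose $r$ independent of $h$ so that $\|\mathcal G_h'(W)-\mathcal G_h'(W^*)\|\le1/(2C_0)$ on $\mathcal B_r$. Then
$$W\mapsto W-\mathcal G_h'(W^*)^{-1}\mathcal G_h(W)$$
has Lipschitz constant $1/2$ on $\mathcal B_r$. It maps $\mathcal B_r$ into itself for large $h$, because $\mathcal G_h(W^*)\to0$. This gives existence and uniqueness of $W_h$, and also
$$\|W-W_h\|_Z\le2C_0\|\mathcal G_h(W)\|_Z\qquad(W\in\mathcal B_r). \tag{23}$$

Let $n=\lfloor M/2\rfloor$, let $V$ attain $e_h$, and put $W=(w_1,w_2)=V+(g_n,0)$. Then $\|W-W^*\|_X\le e_h+\varepsilon_n$, so $W\in\mathcal B_r$ for large $h$. By uniqueness in Theorem 1,
$$\mathcal G_h(W)=\big(R_h(g_n-I_My_0),0\big)+\mathcal S_h\big(\mathcal LW-F_h(W)\big).$$
The first term is $O(\varepsilon_n)$ by (20). For the second, write
$$\mathcal LW-F_h(W)=\mathcal L(W-W^*)+\big(F(W^*)-F(W)\big)+\big(F(W)-F_h(W)\big).$$
The first two summands are $O(\|W-W^*\|_X)$ in $L^2_\omega$. The quadratic terms of $F(W)$ belong to $\mathbb P_h$ and are interpolated exactly. Hence
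$$F(W)-F_h(W)=(I-I_h)\big((1-\chi)w_2/\alpha,\,-z\big),$$
which has norm $O(\delta_h+\|w_2-p^*\|_\infty)$. Now (23) and Lemma 1 give (22). ∎

**Corollary 1.** *In Theorem 3, suppose in addition that $\chi\equiv1$ and that $z$ is continuous.*

(i) *If $y^*,p^*\in C^m(\bar Q)$ with $m\ge2$, then the left side of (22) is $o(\min(N,M)^{2-m})$.*

(ii) *Let $\varrho_1,\varrho_2>1$. If $y^*,p^*$ are holomorphic near the product of the closed Bernstein ellipses with parameters $\varrho_1$ in $t$ and $\varrho_2$ in $x$, then the left side of (22) is $O(\varrho_1^{-N}+\varrho_2^{-M})$.*

*The same bounds hold for $\|u^*-u_h\|_\infty$, where $u^*=-p^*/\alpha$.*

*Proof.* In (i), estimate (9) bounds $e_h$. We have $y_0''\in C^{m-2}$, and the adjoint equation gives $z\in C^{m-2}(\bar Q)$. So Jackson's theorem bounds $\varepsilon_{\lfloor M/2\rfloor}$ and $\delta_h$.

In (ii), take $W=I_hW^*$ in (23). It satisfies (5), and (3) holds pointwise on $\bar Q$. Therefore
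$$\|\mathcal G_h(W)\|_Z\lesssim\|\mathcal LW-F(W)\|_h\lesssim\|W-W^*\|_{C^2}.$$
The Chebyshev coefficients of $W^*$ are $O(\tilde\varrho_1^{-k}\tilde\varrho_2^{-l})$ for some $\tilde\varrho_i>\varrho_i$. Both $T_k(t)T_l(x)$ and its interpolant have $C^2$ norm $O((k+1)^4(l+1)^4)$. Summing over the indices with $k>N$ or $l>M$ gives the claim. ∎

The last theorem needs no nondegeneracy. Its proof uses the curve selection lemma [12]: if a point lies in the closure of a semianalytic set, then some analytic arc starts at that point and otherwise lies in the set.

**Theorem 4.** *Assume (A). Let $u^*$ be a strict local minimizer of $j$ in $L^2(Q)$, and put $W^*=(y(u^*),p(u^*))$. There is an $r>0$ such that (4)–(5) has a solution in $\mathcal B_r$ whenever $\min(N,M)$ is large enough. Every choice of such solutions converges to $W^*$ in $Z^2$ as $h\to\infty$. In particular, $y_h\to y(u^*)$ and $u_h\to u^*$ uniformly.*

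*Proof.* For $s>-\alpha$ and $W=(y,p)$, put
$$u(W,s)=\frac{su^*-\chi p}{\alpha+s}.$$
Define $\mathcal K^s$ by replacing the term $-\chi p/\alpha$ in $\mathcal K$ with $u(W,s)$. Then $\mathcal K^0=\mathcal K$ and $\mathcal K^s(W^*)=W^*$. If $W$ is a fixed point of $\mathcal K^s$, then $u=u(W,s)$ satisfies $\chi u=u$, and
$$W=(y(u),p(u)),\qquad j'(u)=-s(u-u^*). \tag{24}$$

*Step 1: isolation.* We claim that there are $r,s_0>0$ such that $W^*$ is the only fixed point of $\mathcal K^s$ in $\mathcal B_r$ for $0\le s\le s_0$.

The map $(W,s)\mapsto W-\mathcal K^s(W)$ is real analytic, and its derivative in $W$ is Fredholm of index zero. By Lyapunov–Schmidt reduction, its zeros near $(W^*,0)$ are given by
$$W=W^*+\xi+\psi(\xi,s),\qquad\beta(\xi,s)=0.$$
Here $\xi$ lies in the finite-dimensional kernel of $I-\mathcal K'(W^*)$, the map $\psi$ takes values in a complement, $\psi$ and $\beta$ are analytic, and $\psi(0,s)=0$.

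If the claim fails, the origin lies in the closure of $\{\beta=0,\ s\ge0,\ \xi\ne0\}$. Curve selection then gives an analytic arc $(W(\tau),s(\tau))$ of fixed points that starts at $(W^*,0)$, with $s(\tau)\ge0$ and $W(\tau)\neq W^*$ for $\tau>0$. Let $u(\tau)=u(W(\tau),s(\tau))$. By (24),
$$\frac d{d\tau}j(u(\tau))=-\frac{s(\tau)}2\,\frac d{d\tau}\|u(\tau)-u^*\|_{L^2}^2.$$
The squared distance is analytic, nonnegative and zero at $\tau=0$, so it is nondecreasing for small $\tau\ge 0$. Thus $j(u(\tau))\le j(u^*)$ for small $\tau$. Strict minimality gives $u(\tau)=u^*$, and (24) gives $W(\tau)=W^*$. This contradiction proves the claim.

*Step 2: the degree.* Let $V=(v_1,v_2)$ satisfy $V=(\mathcal K^{s})'(W^*)V$, and put $v=-\chi v_2/(\alpha+s)$. Uniqueness for linear parabolic problems gives $V=(y'(u^*)v,\,p'(u^*)v)$. Hence
$$j''(u^*)v=\alpha v+\chi v_2=-sv.$$
Since $j''(u^*)\ge0$, we get $v=0$ and $V=0$ when $s>0$. The same holds for $s=0$ if $j''(u^*)$ is positive definite.

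Therefore the Leray–Schauder degree of $I-\mathcal K^{s_0}$ on the interior of $\mathcal B_r$ is $\pm1$. By Step 1 and homotopy invariance, the degree of $I-\mathcal K$ is also $\pm1$.

*Step 3: discretization.* Suppose that $h\to\infty$, $\theta_h\in[0,1]$, $W_h\in\mathcal B_r$ and
$$W_h=\theta_h\mathcal K_h(W_h)+(1-\theta_h)\mathcal K(W_h).$$
By Lemmas 1 and 3(c), every subsequence has a further subsequence that converges in $Z^2$ to a fixed point of $\mathcal K$ in $\mathcal B_r$. That point is $W^*$, so $W_h\to W^*$.

It follows that, for large $h$, the linear homotopy from $\mathcal K$ to $\mathcal K_h$ has no fixed point on $\partial\mathcal B_r$. So $I-\mathcal K_h$ has degree $\pm1$, and $\mathcal K_h$ has a fixed point in $\mathcal B_r$. Taking $\theta_h=1$ above gives the convergence. ∎

## 6 Examples

These examples illustrate the hypotheses; no computations are reported.

**Example 1.** Examples 1 and 4 of [15], posed on $[0,1]$, have $y_0=\sin4\pi x$ and $y_0=e^{-x}\sin2\pi x$, with smooth targets. Both satisfy (A). So Theorem 2 applies to them, and Theorem 4 applies to each of their strict local minimizers.

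In the second problem, $y_0''(0)=-4\pi$. A solution that is $C^2$ on the closed rectangle would have $y_0''(0)=0$, by the state equation at the corner. The hypotheses of [15, Theorem 4] produce a $C^2$ limit, so that theorem cannot yield a solution of this problem.

**Example 2.** Let $\chi\equiv1$ and $\gamma\in\mathbb R$, and put
$$y^*=\gamma(1-t)^2\sin\pi x,\qquad p^*=-\alpha(y^*_t-\nu y^*_{xx}+y^*y^*_x),$$
$$z=y^*+p^*_t+\nu p^*_{xx}+y^*p^*_x.$$
Then $W^*$ is an entire solution of (3) with $y_0=4\gamma\sin\pi x$. For $\gamma=0$, a solution $(v_1,v_2)$ of the linearized system satisfies
$$\frac d{dt}\int v_1v_2\,dx=-\int(v_1^2+v_2^2/\alpha)\,dx,$$
so it vanishes. The compact operator $\mathcal K'(W^*)$ is a polynomial in $\gamma$. By the analytic Fredholm theorem, $W^*$ is nonsingular for all $\gamma$ outside a discrete set. For these $\gamma$, Corollary 1(ii) holds for all $\varrho_1,\varrho_2>1$.

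## 7 Conclusions

Space-time Chebyshev–Gauss–Lobatto collocation of the heat operator has maximal regularity uniformly in both degrees. Under (A), it follows that the square CPS system for Burgers control is solvable for large degrees near every nonsingular solution and every strict local minimizer, and that these discrete solutions converge. Sequences of discrete solutions with bounded nodal values are relatively compact, and their limit points solve the optimality system.

We have proved local uniqueness and rates only at nonsingular solutions, and we do not claim that the algebraic rate is sharp in the maximum norm. Discontinuous initial states, such as those in Examples 2 and 3 of [15], are not covered.
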